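# Mini-Batch Selection Can Square the Condition Number: Sharp Bounds for $n$-DAS on Consistent Linear Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer restricted to the dominant aligned subspace (DAS) moves along the fewest Hessian eigenvectors that hold a fraction $\tau$ of the gradient energy. AliAhmad and Shukla proved that at full batch this costs gradient descent only a factor $\tau$ in its linear rate, and they left the mini-batch case open. We treat that case for consistent linear least squares.

Let the mini-batch Hessians have spectra in $[\mu,\kappa\mu]$. When the mini-batch gradient selects the subspace, undamped DAS Gauss–Newton contracts the squared error by $1-\tau/(\tau+(1-\tau)\kappa^2)$, and this factor is exact in the worst case. For fixed $\tau<1$ and large $\kappa$, an $\Omega(\kappa^2)$ lower bound survives any damping and any Armijo search on the mini-batch. It holds even with half batches whose losses are all within a factor $1\pm O(\kappa^{-1/2})$ of the full loss. On that instance unrestricted SGD needs $O(\kappa)$ iterations and unrestricted Gauss–Newton needs one.

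The slowdown also occurs for Gaussian data with any superpolynomially decaying spectrum. Take a mode $\kappa$ times flatter than the sharpest that holds a $\kappa^{-o(1)}$ share of the initial error. With batch size $b=\kappa^\beta$, $0<\beta<1$, halving it takes $(b\kappa)^{1+o(1)}$ iterations, so larger batches are slower.

Finally, when the full gradient selects the subspace and $\tau>1/2$, the method converges on every instance if and only if $\tau>\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$.

## 1 Introduction

Physics-informed neural networks (PINNs) are trained by minimizing a sum of squared residuals. These problems are badly conditioned. Near a solution with condition number $\kappa$, gradient descent needs on the order of $\kappa$ iterations to halve the error along a flat direction. Gauss–Newton (GN) removes this dependence at the price of a large linear solve. Two ways to shrink that solve are to sample the residuals and to restrict the step to a subspace.

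AliAhmad and Shukla (2026) study both. They rank Hessian eigenvectors by the gradient energy they carry and keep the shortest list that reaches a threshold $\tau$. Its span is the DAS, and a method of order $n$ confined to it is called $n$-DAS. At full batch they prove the contraction factor $1-\tau/\kappa$ for gradient descent under a Polyak–Łojasiewicz condition. For Newton's method they prove a local factor arbitrarily close to $\sqrt{1-\tau}$.

Their mini-batch methods diagonalize the Hessian of the current batch. The eigenvectors are ranked by the mini-batch gradient (`projB`) or by the full gradient (`projF`). On their Burgers benchmark, `projB` levels off three to four orders of magnitude above the unrestricted training loss, while `projF` comes much closer. Their Appendix C.6 notes that a projector correlated with the sampling noise biases the step, and leaves this bias unanalyzed.

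**Related work.** Gur-Ari et al. (2018) observed that gradients concentrate in the leading Hessian eigenspace. Song et al. (2025) traced this alignment, for SGD, to sampling noise, and found that steps projected on that eigenspace make little progress. That idea is the starting point of our lower bounds. Deng et al. (2026) give step-size conditions for the phenomenon, for a fixed quadratic with additive noise and a fixed projector. The DAS differs in that both its eigenvectors and their selection depend on the batch.

Unrestricted mini-batch GN on a consistent linear system is the block Kaczmarz method, a case of sketch-and-project (Needell and Tropp, 2014; Gower and Richtárik, 2015). Its rate improves with the sketch size and with spectral decay (Dereziński and Rebrova, 2024). Goldshlager et al. (2025) develop this view for scientific machine learning, using consistent linearized problems as the local model, and we adopt that model. These analyses rest on an expected projector that does not depend on the iterate, which the DAS lacks.

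Greedy sparsification of individual gradients can cause divergence (Beznosikov et al., 2023). The DAS projector commutes with the mini-batch Hessian, which rules out divergence for the step rules of Lemma 2. The guarantees of Hoang and Lewis (2026) for subspaces that capture a fixed share of the gradient are deterministic. We know of no earlier rate, upper or lower, for `projB` or `projF`.

In this work we show that the full-batch guarantees do not carry over to either rule, and we identify what replaces them.

## 2 Motivation

The gap between the full-batch theory and the mini-batch experiments raises four questions: (1) whether `projB` converges despite its bias, and at what rate (Theorem 3); (2) whether large, accurate batches or a line search restore the full-batch rate (Theorem 4); (3) whether slow convergence requires specially designed data (Theorem 5 and Corollary 6); and (4) whether selecting with the exact gradient is safe (Theorem 7). All proofs are in Appendix A.

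## 3 Mathematical Preliminaries

### 3.1 Mini-Batch Least Squares

Let the residuals be affine in $\theta\in\mathbb R^p$ and vanish at $\theta^\star$. Write $x=\theta-\theta^\star$. The mini-batch loss at iteration $t$ and the full loss are
$$
\mathcal L_t(x)=\tfrac12x^\top H_tx,\qquad \mathcal L(x)=\tfrac12x^\top Hx,\qquad H_t=J_t^\top J_t,\qquad H=\mathbb E H_t .
$$
The batches are identically distributed, and each is independent of everything before it. The Hessian and the Gauss–Newton matrix coincide here. The mini-batch gradient is $g_t=H_tx_t$.

### 3.2 Gradient–Hessian Alignment

Fix $\tau\in(0,1)$. Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $H_t$, and put $\xi_i=v_i^\top x_t$. The selecting gradient is $\hat g_t=g_t$ for `projB` and $\hat g_t=Hx_t$ for `projF`. The *energy* of $v_i$ is $c_i^2=(v_i^\top\hat g_t)^2$.

Sort the energies in decreasing order. The index set $\mathcal A_t$ is the shortest initial segment whose sum is at least $\tau\|\hat g_t\|^2$. The DAS is the span of these eigenvectors, and $P_t$ is the orthogonal projector onto it.

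### 3.3 DAS-Restricted Steps and Globalization

A DAS-restricted method sets $x_{t+1}=x_t+s_t$ with $s_t\in\operatorname{range}(P_t)$. The methods of AliAhmad and Shukla take
$$
s_t=-\alpha_t\sum_{i\in\mathcal A_t}\varphi(\lambda_i)\,\xi_iv_i,\qquad \alpha_t\ge0. \tag{1}
$$
Here $\varphi(\lambda)=\lambda$ for DAS-SGD. For DAS-GN and Levenberg–Marquardt with damping $\sigma_t\ge0$, $\varphi(\lambda)=\lambda/(\lambda+\sigma_t)$. For DAS-Newton with eigenvalue floor $\sigma_t$, $\varphi(\lambda)=\lambda/\max\{\lambda,\sigma_t\}$. By *undamped DAS-GN* we mean $\sigma_t=0$ and $\alpha_t=1$, that is, $x_{t+1}=(I-P_t)x_t$.

**Definition 1 (Admissible steps).** Let $0<\omega\le1/2$. A method is *$\omega$-admissible* if every step satisfies
$$
s_t=-\sum_{i\in\mathcal A_t}\gamma_i\xi_iv_i,\qquad\gamma_i\ge0,\qquad \|s_t\|^2\le2(1-\omega)D_t,\qquad D_t:=\sum_{i\in\mathcal A_t}\gamma_i\xi_i^2 .
$$
The coefficients $\gamma_i$ may depend on the history, the current batch and the entire problem.

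**Lemma 2.** A step (1) is $\frac12$-admissible if $\alpha_t\varphi(\lambda_i)\le1$ on $\mathcal A_t$. It is $c_1$-admissible if it satisfies the Armijo condition on $\mathcal L_t$ with constant $c_1\le1/2$. Every $\omega$-admissible method satisfies
$$
\|x_{t+1}\|^2\le\|x_t\|^2-2\omega D_t,\qquad \sum_tD_t\le\frac{\|x_0\|^2}{2\omega},\qquad \sum_t\|s_t\|^2\le\frac{\|x_0\|^2}{\omega}. \tag{2}
$$

The class therefore contains DAS-SGD with step at most $1/\|H_t\|$. It also contains every mini-batch Gauss–Newton step rule of AliAhmad and Shukla: backtracking, Wolfe and Levenberg–Marquardt. Their first-order line searches test the full loss instead, and Theorem 4(b) covers those.

## 4 Results

### 4.1 Batch Selection

#### 4.1.1 The Exact Worst-Case Rate

**Theorem 3.** Suppose $\mu I\preceq H_t\preceq LI$ for every batch, with $\kappa=L/\mu>1$. Put $Q=(1-\tau)\kappa^2/\tau$ and use `projB`.

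(a) For every sequence of batches, $\|x_{t+1}\|^2\le(1-\rho)\|x_t\|^2$. Here $\rho=1/(1+Q)$ for undamped DAS-GN, and $\rho=1/(\kappa+Q)$ for DAS-SGD with step $1/L$.

(b) The Gauss–Newton factor is exact. For every $\rho'\in(1/(1+Q),1)$ and every $T$, there is an instance on which $\|x_T\|^2\ge(1-\rho')^T\|x_0\|^2>0$ with probability at least $0.99$.

#### 4.1.2 Half Batches

The instance in Theorem 3(b) uses small batches that differ greatly from one another. The next uses the sampling scheme of the PINN experiments. Some residuals, like boundary terms, belong to every batch. Half of the others are drawn without replacement.

**Theorem 4.** Let $0<\delta\le1/2$, let $(1-\tau)\delta^2\kappa\ge200$, and let $R\ge1$ be an integer. There is a half-batch problem in dimension $p=2R$ such that $H$ has spectrum in $[1,1.01\kappa]$, every $H_t$ has simple eigenvalues, and
$$
(1-\delta)\mathcal L\le\mathcal L_t\le(1+\delta)\mathcal L\quad\text{everywhere, for every batch.} \tag{3}
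$$
It has a starting point $x_0$ with the following property. Consider a DAS-restricted method using `projB` and an integer $T$ such that either

(a) the method is $\omega$-admissible and $T\le\omega\kappa/(576\,\delta^2)$; or

(b) the method keeps $\mathcal L(x_t)\le\mathcal L(x_0)$, with otherwise arbitrary steps, and $T\le\kappa/(84\,\delta)$.

Then, with probability at least $1-T(2R+1)e^{-R/96}$,
$$
\mathcal L(x_t)>\tfrac12\mathcal L(x_0)\quad\text{and}\quad\|x_t\|^2>\tfrac12\|x_0\|^2\qquad\text{for all }t\le T .
$$

Within the permitted range, the bound grows as the batches become more accurate. Suppose $(1-\tau)\kappa\ge800$ and take $\delta^2=200/((1-\tau)\kappa)$. A dimension $p=O(\log\kappa)$ makes the failure probability at most $1/\kappa$. For $\tau\ge1/2$, the numbers of iterations needed to halve $\|x\|^2$ on this instance are as follows.

| Method | Iterations |
|---|---|
| Unrestricted mini-batch GN | $1$ |
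| Full-batch undamped DAS-GN | $O(1)$ |
| Unrestricted SGD | $O(\kappa)$ |
| `projB`, any order, full loss nonincreasing | $\Omega(\sqrt{1-\tau}\,\kappa^{3/2})$ |
| `projB`, any $\omega$-admissible method | $\Omega(\omega(1-\tau)\kappa^2)$ |
| `projB`, undamped DAS-GN | $\Theta((1-\tau)\kappa^2)$ |

Sampling alone and restriction alone each leave Gauss–Newton independent of $\kappa$ here. Together they make it quadratically slower than SGD, for fixed $\tau$.

#### 4.1.3 Gaussian Rows with an Arbitrary Spectrum

Now let $H_t=\frac1b\sum_{l=1}^ba_la_l^\top$, with fresh independent rows $a_l\sim N(0,H)$. Let $h_1\ge\dots\ge h_p$ be the eigenvalues of $H$. Let $e$ be a unit eigenvector with eigenvalue $\mu>0$, not necessarily the smallest. Define
$$
\zeta=\frac{|e^\top x_0|}{\|x_0\|}>0,\qquad T_e=\min\{t:|e^\top x_t|\le\tfrac12|e^\top x_0|\}.
$$
The spectrum enters through an effective dimension $d\ge1$ and a small-ball probability $\pi$:
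$$
\sum_{j>d}h_j\le d\mu,\qquad \pi(\Lambda)=\Pr\Big(\sum_{j\ge2}h_jZ_j^2<\Lambda\Big),
$$
where $d$ is any integer satisfying the inequality and the $Z_j$ are independent standard normals.

**Theorem 5.** Let $\Lambda>0$ and use `projB`.

(a) If $b\le(1-\tau)\Lambda/(12d\mu)$, every $\omega$-admissible method satisfies, for all integers $T\ge1$,
$$
\Pr(T_e\le T)\le T\left(\frac{3\cdot10^5\,d^3\mu}{\omega^3\zeta^6(1-\tau)\,b\,\Lambda}+\pi(\Lambda)+3\exp(-b/11)\right).
$$

(b) If $b\ge22$ and $\pi(\Lambda)\le1/4$, undamped DAS-GN satisfies
$$
\mathbb ET_e\le\frac{1600\,b\,(\operatorname{tr}H)^2}{\tau\zeta^2\Lambda\mu}.
$$

Neither bound depends on $p$. For rapidly decaying spectra they determine the exponent.

**Corollary 6.** Fix $\tau$, $\omega$, and a positive nonincreasing sequence with $h_j=O(j^{-r})$ for every $r$. Let $H=\operatorname{diag}(h_1,\dots,h_p)$, let $e$ be the $m$th coordinate vector with $m\le p$, and let $\kappa=h_1/h_m\to\infty$. Suppose $\zeta=\kappa^{-o(1)}$ and $b=\kappa^{\beta+o(1)}$ with $0<\beta<1$. With probability tending to one:

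(a) every $\omega$-admissible `projB` method has $T_e\ge\kappa^{1+\beta-o(1)}$;

(b) undamped DAS-GN with `projB` has $T_e=\kappa^{1+\beta+o(1)}$;

(c) unrestricted SGD with step $1/(3\operatorname{tr}H)$ has $T_e\le\kappa^{1+o(1)}$, and unrestricted GN has $T_e=1$.

The range cannot be extended past $\beta=1$. If $\beta>1$, $\tau>1/2$ and $x_0=e$, undamped DAS-GN has $T_e=1$ with probability tending to one.

### 4.2 Full Selection

Ranking by the exact gradient removes the noise from the selecting gradient, but the eigenvectors still depend on the batch. This can stop convergence altogether.

**Theorem 7.** Let $\kappa=L/\mu>1$, use `projF`, and put
$$
\tau_\star=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .
$$

(a) Suppose $\tau>\tau_\star$ and $\mu I\preceq H_t\preceq LI$ for every batch. Then undamped DAS-GN satisfies
$$
\mathbb E\big[\|x_{t+1}\|^2\mid x_t\big]\le\Big(1-\frac{\varepsilon^2}{2\kappa^{3/2}}\Big)\|x_t\|^2,\qquad\varepsilon=1-\sqrt{\frac{1-\tau}{1-\tau_\star}}>0 .
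$$

(b) Suppose $1/2<\tau\le\tau_\star$. There is a half-batch problem in $\mathbb R^3$, with $\mu I\preceq H_t\preceq LI$, and a unit vector $e_0$ that is a fixed point of every method (1) for every batch. If $\tau<\tau_\star$, there is an open cone around $e_0$ from which every admissible method has $e_0^\top x_t=e_0^\top x_0\ne0$ for all $t$.

For $\tau=0.999$ the trap exists once $\kappa\ge1.6\times10^7$. For $\tau=0.9999$ it exists once $\kappa\ge1.6\times10^9$. On the same problem `projB` converges, by Theorem 3.

## 5 Discussion

### 5.1 Scope of the Contribution

Theorems 3 and 4 resolve the selection-bias question of AliAhmad and Shukla for consistent linear problems with positive definite batch Hessians. Convergence survives, but the full-batch rates do not. For $\tau\ge1/2$ and large $\kappa$, undamped DAS-GN with `projB` matches the $O(\kappa)$ guarantee of SGD exactly when $1-\tau=O(\kappa^{-1})$. It is independent of conditioning exactly when $1-\tau=O(\kappa^{-2})$. With `projF`, a guarantee of any kind requires $1-\tau<4\kappa^{-1/2}$, if $\tau>1/2$.

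### 5.2 Interpretation of the Results

Both $\kappa^2$-type lower bounds with large batches have the same mechanism. Sampling tilts the sharp eigenvectors slightly toward a flat error. The large eigenvalues amplify this small overlap until it fills the energy quota, so the flat eigenvector is dropped. Progress then comes only through the tilt. A more accurate batch has a smaller tilt and makes less progress, until the tilt is too small to fill the quota.

This agrees with the Burgers runs of AliAhmad and Shukla, where 94–100% of the `projB` selections fall among the 50 leading eigenvectors. It is not a proof about those runs.

### 5.3 Limitations

The lower bounds obstruct any general theory that includes linear residuals. The upper bounds are proved only for that case. We assume exact eigendecompositions and do not treat momentum or error feedback. Our results concern training loss and parameter error, so they do not contradict the reported PDE solution errors. The constants are not optimized. We do not claim that the exponents $3/2$ in Theorems 4(b) and 7(a) are sharp.

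### 5.4 Open Questions

**Is predicted decrease a better ranking?** AliAhmad and Shukla list it as a possible criterion. It is the analogue of the Gauss–Southwell–Lipschitz rule (Nutini et al., 2015). Remark 10 shows that it removes the squaring. Whether it keeps the subspace small for PINNs is unknown.

**Does Corollary 6 hold for collocation data?** Our proof uses Gaussian independence twice, for a small-ball estimate and for an eigenvector estimate. Both steps would need replacements.

### 5.5 Summary

For consistent linear problems and fixed $\tau$, batch selection converges at a worst-case cost of order $\kappa^2$. For $\tau>1/2$, full selection is guaranteed to converge exactly above the threshold $\tau_\star$.

## Appendix A. Proofs

### A.1 Step rules and selection

In every setting of Section 4 the selected eigenvalues are positive. Under `projB` a null vector has zero energy, and under `projF` we assume $H_t\succ0$.

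**Proof of Lemma 2.** Write $\varphi_i=\varphi(\lambda_i)$ and $\gamma_i=\alpha_t\varphi_i$. If every $\gamma_i\le1$, then $\|s_t\|^2\le D_t$, which is the first claim.

For the second, assume $s_t\neq0$ and put $w_i=\varphi_i\xi_i^2$, with sums over $\mathcal A_t$. The Armijo condition $\mathcal L_t(x_t+s_t)\le\mathcal L_t(x_t)+c_1g_t^\top s_t$ reads
$$
\alpha_t\sum w_i\lambda_i\varphi_i\le2(1-c_1)\sum w_i\lambda_i .
$$
Since $\varphi$ is nondecreasing, Chebyshev's sum inequality gives
$$
\frac{\|s_t\|^2}{D_t}=\alpha_t\frac{\sum w_i\varphi_i}{\sum w_i}\le\alpha_t\frac{\sum w_i\lambda_i\varphi_i}{\sum w_i\lambda_i}\le2(1-c_1).
$$
Finally, $\|x_{t+1}\|^2=\|x_t\|^2-2D_t+\|s_t\|^2\le\|x_t\|^2-2\omega D_t$. Summing and using $\|s_t\|^2\le2D_t$ gives (2). ∎

**Lemma 8 (Selected directions have large energy).** If $i\in\mathcal A_t$, then
$$
\sum_{j:\,c_j^2\le c_i^2}c_j^2>(1-\tau)\|\hat g_t\|^2 .
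$$
In particular, $c_i^2>(1-\tau)\|\hat g_t\|^2/p$.

*Proof.* By minimality, the indices ranked before $i$ carry less than $\tau\|\hat g_t\|^2$. Every other index has energy at most $c_i^2$. ∎

### A.2 The exact rate

**Proof of Theorem 3.** (a) Drop the index $t$ from $P$, $g$, $x$ and $D$. Since $P$ commutes with $H_t$,
$$
\|Pg\|^2\ge\frac\tau{1-\tau}\|(I-P)g\|^2\ge\frac{\tau\mu^2}{1-\tau}\|(I-P)x\|^2 .
$$
Thus $\|(I-P)x\|^2\le Q\|Pg\|^2/L^2$.

For Gauss–Newton, $\|Pg\|\le L\|Px\|$ gives $\|x\|^2\le(1+Q)\|Px\|^2$. The step lowers $\|x\|^2$ by exactly $\|Px\|^2$.

For SGD, $D=\sum_{\mathcal A}\lambda_i\xi_i^2/L$ is at least $\|Px\|^2/\kappa$ and at least $\|Pg\|^2/L^2$. Hence $\|x\|^2\le(\kappa+Q)D$. Now apply (2) with $\omega=1/2$.

(b) Choose $\beta\in(1/(1+Q),\rho')$, so that $\beta/(1-\beta)>1/Q$. For small $\epsilon>0$ we have $\mu+\epsilon<L-\epsilon$ and $\beta+\epsilon<\rho'$, and every $f$ with $|f-\beta|\le\epsilon$ satisfies
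$$
(1-\tau)f(L-\epsilon)^2\ge\tau(1-f)(\mu+\epsilon)^2. \tag{4}
$$
Pick distinct numbers $\mu_j\in[\mu,\mu+\epsilon]$ and $L_j\in[L-\epsilon,L]$. Sample each coordinate independently with probability $\beta$. Let $H_t$ be diagonal, with entry $L_j$ if $j$ is sampled and $\mu_j$ otherwise. Start from $x_0=(1,\dots,1)$. Each step sets some coordinates to zero, so $x_t\in\{0,1\}^p$.

Let $f_t$ be the sampled fraction of the nonzero coordinates. These coordinates rank first. If $|f_t-\beta|\le\epsilon$, they reach the threshold by (4), so no other coordinate is selected. Then $\|x_{t+1}\|^2\ge(1-\rho')\|x_t\|^2$.

Until this condition first fails, at least $(1-\rho')^Tp$ coordinates are nonzero. By Chebyshev's inequality, the probability of a failure before time $T$ is at most $T/(4\epsilon^2(1-\rho')^Tp)$. Take $p$ large. ∎

### A.3 Half batches

**Proof of Theorem 4.**

*Construction.* Split $\mathbb R^{2R}$ into planes with coordinates $(y_j,z_j)$, and start at $y_j=0$, $z_j=1$. Give plane $j$ a weight $w_j\in[1,1.01]$. Its two permanent residuals are $\sqrt{(1-\delta)w_j\kappa}\,y_j$ and $\sqrt{(1-\delta)w_j}\,z_j$. Its two sampled residuals are
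$$
\sqrt{R\delta w_j}\,(\sqrt\kappa\,y_j\pm z_j).
$$
A batch contains $R$ of the $2R$ sampled residuals. Twice its loss is their mean square plus the sum of squares of the permanent residuals.

The $j$th block of $H$ is $w_j\operatorname{diag}(\kappa,1)$. The $j$th block of $H_t$ is $w_j$ times one of
$$
(1\pm\delta)\begin{pmatrix}\kappa&0\\0&1\end{pmatrix},\qquad M_\pm=\begin{pmatrix}\kappa&\pm\delta\sqrt\kappa\\\pm\delta\sqrt\kappa&1\end{pmatrix}.
$$
The diagonal blocks arise when both or neither of the two residuals is drawn. This proves (3). Generic weights make the eigenvalues of every $H_t$ simple, so each eigenvector lies in one plane.

Each plane has a *sharp* eigenvector, with eigenvalue at least $\kappa/2$, and a *flat* one. The flat eigenvalue of $M_\pm$ lies in $(0,1]$. Its sharp eigenvector is $(\cos\phi,\pm\sin\phi)$ with $0<\phi<\pi/4$, and the eigenvalue $\lambda_+\ge\kappa$ satisfies $(\lambda_+-1)\sin\phi=\delta\sqrt\kappa\cos\phi$. Since $\kappa\ge800$,
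$$
\sin\phi\le\psi:=\frac{2\delta}{\sqrt\kappa},\qquad\lambda_+^2\sin^2\phi\ge\frac{\delta^2\kappa}2. \tag{5}
$$

*Most planes move little.* Let $s_u^\sharp$ be the projection of $s_u$ on the sharp eigenvectors of $H_u$, and let $S=\sum_{u<T}\|s_u^\sharp\|$.

In case (a), Cauchy–Schwarz and (2) give $S^2\le TR/\omega$. In case (b), every iterate has $x^\top Hx\le1.01R$. Hence $s_u^\top H_us_u\le\frac32\cdot4\cdot1.01R$, and so $\|s_u^\sharp\|^2\le12.12R/\kappa$. In both cases the bound on $T$ gives
$$
S\le\frac{\sqrt{R\kappa}}{24\delta}=\frac{\sqrt R}{12\psi}.
$$
Let $A_j(t)$ be the sum over $u<t$ of the length of the part of $s_u^\sharp$ in plane $j$. Call plane $j$ *quiet* at time $t$ if $\psi A_j(t)\le1/6$. A quiet plane was quiet at all earlier times. By the triangle inequality, $\sum_jA_j(t)^2\le S^2$ for $t\le T$. So at most $36\psi^2S^2\le R/4$ planes fail to be quiet.

*Many planes receive a tilted block.* Call $M_+$ *favorable* for plane $j$ at time $t$ if $y_jz_j\ge0$, and call $M_-$ favorable otherwise. The favorable blocks and the quiet planes are determined before batch $t$ is drawn. Let $\mathcal E_t$ be the event that at least $R/8$ quiet planes receive their favorable block.

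If the residuals were drawn by independent fair coins, this count would be binomial with mean at least $3R/16$. The Chernoff bound would give failure probability at most $e^{-R/96}$. A half batch is this experiment conditioned on exactly $R$ heads, an event of probability at least $1/(2R+1)$. So $\mathcal E_0,\dots,\mathcal E_{T-1}$ all hold with the probability claimed in the theorem. Assume they do.

*Quiet planes never select their flat eigenvector.* We show by induction that a plane quiet at time $t\le T$ has not had its flat eigenvector selected before $t$. This is vacuous at $t=0$.

Suppose it holds at $t$. A quiet plane has then moved only along sharp eigenvectors, so (5) gives
$$
|z_j-1|\le\tfrac16,\qquad\psi|y_j|\le\tfrac16. \tag{6}
$$
Let $t<T$. The flat energy of a quiet plane is at most $(1.01\cdot\frac43)^2$ for a block $M_\pm$, and at most $(1.01\cdot\frac32\cdot\frac76)^2$ for a diagonal block. Both numbers are below $4$.

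If a quiet plane receives its favorable block, its sharp energy is at least
$$
\lambda_+^2\big(|y_j|\cos\phi+|z_j|\sin\phi\big)^2\ge\tfrac{25}{36}\cdot\tfrac12\delta^2\kappa\ge\tfrac13\delta^2\kappa .
$$
Therefore $\|g_t\|^2\ge R\delta^2\kappa/24$. By Lemma 8, every selected energy exceeds $(1-\tau)\delta^2\kappa/48>4$. No flat eigenvector of a quiet plane is selected, which completes the induction.

By (6), $\sum_jz_j^2\ge\frac34\cdot\frac{25}{36}R>0.52R$ for all $t\le T$. Since $\|x_0\|^2=R$ and $x_0^\top Hx_0\le1.01R$, both conclusions follow. ∎

The first three rows of the table in Section 4.1.2 are immediate. Each $H_t$ is invertible, so GN finishes in one step. Full-batch DAS-GN stays in the $z$-coordinates, where the eigenvalues lie in $[1,1.01]$, and multiplies the gradient energy by at most $1-\tau$. SGD with step $1/(2\kappa)$ contracts $\|x\|$ by $1-1/(4\kappa)$. The upper bound in the last row is Theorem 3(a).

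**Remark 9 (The scale $\delta\asymp\kappa^{-1/2}$ is sharp for fixed $\tau$).** Suppose (3) holds and $H$ has condition number $\kappa$. Then $\|(H_t-H)x\|\le\delta\sqrt\kappa\,\|Hx\|$. Undamped DAS-GN with `projB` has $\|H_tx_{t+1}\|\le\sqrt{1-\tau}\,\|H_tx_t\|$. If $\delta\sqrt\kappa\le\tau/8$, it follows that
$$
\|Hx_{t+1}\|\le\sqrt{1-\tau}\,\frac{1+\tau/8}{1-\tau/8}\|Hx_t\|\le e^{-\tau/5}\|Hx_t\|.
$$

**Remark 10 (Ranking by predicted decrease).** Replace the energies by $\lambda_i\xi_i^2$, with threshold $\tau\,x_t^\top H_tx_t$. Then $L\|Px\|^2\ge\frac{\tau}{1-\tau}\mu\|(I-P)x\|^2$. So the Gauss–Newton bound of Theorem 3(a) holds with $Q=(1-\tau)\kappa/\tau$. Also $\mathcal L_t(x_{t+1})\le(1-\tau)\mathcal L_t(x_t)$. Under (3), each step therefore multiplies the full loss by at most $(1-\tau)(1+\delta)/(1-\delta)$.

### A.4 Gaussian rows

We use two standard facts.

- The Chernoff bounds $\Pr(\chi_b^2\le b/2)\le\exp(-b/11)$ and $\Pr(\chi_b^2\ge2b)\le\exp(-b/11)$. They also hold for convex combinations of $\chi_b^2$ variables, by Jensen's inequality for the moment generating function.
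- Anderson's inequality (1955). For a centered Gaussian vector $Y$ and any fixed $y$, $\Pr(\|Y+y\|<r)\le\Pr(\|Y\|<r)$.

Normalize $\|x_0\|=1$, and work in an eigenbasis of $H$ that contains $e$. Write $H_t=X^\top X$ with $X\in\mathbb R^{b\times p}$. The columns $X_j\sim N(0,h_jI/b)$ are independent. Let $w=Xe$ be the column belonging to $e$, and define the event
$$
\mathcal F=\Big\{\sum_{j>d}\|X_j\|^2\le2d\mu,\ \ \|w\|^2\le2\mu\Big\}.
$$
It fails with probability at most $2\exp(-b/11)$.

**Lemma 11 (Sampling noise keeps the gradient large).** Fix $x$ with $x^\top Hx>0$ and put $q=x^\top H_tx$. With probability at least $1-\pi(\Lambda)-\exp(-b/11)$,
$$
q\ge\tfrac12x^\top Hx,\qquad\|H_tx\|^2\ge\Lambda q/b. \tag{7}
$$

*Proof.* The variable $bq/(x^\top Hx)$ is $\chi_b^2$, which handles the first inequality.

Condition on the residuals $a_l^\top x$. The rows remain independent Gaussians, with covariance $H'=H-Hxx^\top H/(x^\top Hx)$. So $H_tx=\frac1b\sum_l(a_l^\top x)a_l$ is Gaussian with covariance $(q/b)H'$. By interlacing, the $j$th eigenvalue of $H'$ is at least $h_{j+1}$. Anderson's inequality removes the mean, so the second inequality fails with probability at most $\pi(\Lambda)$. ∎

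**Lemma 12 (Sharp eigenvectors barely overlap $e$).** Let $\nu\ge4\mu$ and put
$$
\Gamma=\sum_{i:\,\lambda_i>\nu}\lambda_i(e^\top v_i)^2 .
$$
On $\mathcal F$, at most $2d$ eigenvalues of $H_t$ exceed $\nu$. Moreover, $\mathbb E[\Gamma^2\mathbf 1_{\mathcal F}]\le3072\,d^2\mu^2/b^2$.

*Proof.* Let $G=XX^\top$. On $\mathcal F$, it is the sum of a positive semidefinite matrix of rank at most $d$ and one of trace at most $2d\mu$. By Weyl's inequalities, its eigenvalues after the $d$th sum to at most $2d\mu\le d\nu/2$. This proves the count. It also gives $\operatorname{tr}[G(G+\nu I)^{-1}]\le2d$.

We now use the usual leave-one-out resolvent identity. Put
$$
G_0=G-ww^\top,\qquad F=G_0(G_0+\nu I)^{-1},\qquad w'=w-Fw=\nu(G_0+\nu I)^{-1}w .
$$
The matrix $F$ is independent of $w$. Since $0\preceq G_0\preceq G$, on $\mathcal F$ we have $\operatorname{tr}F^2\le\operatorname{tr}F\le2d$. On $\mathcal F$ we also have $0\le w^\top w'\le\|w\|^2\le\nu/2$. Moreover,
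$$
(G+\nu I)w'=(\nu+w^\top w')\,w .
$$
For $\lambda_i>\nu$ let $u_i=Xv_i/\sqrt{\lambda_i}$. These are orthonormal eigenvectors of $G$, and $u_i^\top w=\sqrt{\lambda_i}\,v_i^\top e$. On $\mathcal F$ the identity gives
$$
|u_i^\top w'|=\frac{\nu+w^\top w'}{\lambda_i+\nu}\,|u_i^\top w|\le\tfrac34|u_i^\top w| .
$$
Hence $|u_i^\top w|\le4|u_i^\top Fw|$, and $\Gamma\le16\|Fw\|^2$.

Since $w\sim N(0,\mu I/b)$, we have $\mathbb E[\|Fw\|^4\mid F]\le3(\mu/b)^2(\operatorname{tr}F^2)^2$. Bound $\mathbf 1_{\mathcal F}$ by the indicator of $\{\operatorname{tr}F^2\le2d\}$ and take expectations. The constant is $16^2\cdot3\cdot4=3072$. ∎

**Proof of Theorem 5.** (a) Put
$$
\nu=\frac{(1-\tau)\Lambda}{3db}\ge4\mu,\qquad\vartheta=\frac{\nu\mu\zeta^2}{8}.
$$
For $t<T_e$ we have $x_t^\top Hx_t\ge\mu\zeta^2/4$. Call such an iteration *regular* if its batch satisfies $\mathcal F$, and satisfies (7) at $x_t$. The probability of an irregular iteration before $\min\{T,T_e\}$ is at most $T(\pi(\Lambda)+3\exp(-b/11))$.

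*What a regular iteration selects.* The eigenvalues at most $\nu$ carry total energy $\sum_{\lambda_j\le\nu}\lambda_j^2\xi_j^2\le\nu q$. There are at most $2d$ other eigenvalues. For $i\in\mathcal A_t$, Lemma 8 and (7) give
$$
2d\,c_i^2+\nu q>(1-\tau)\Lambda q/b=3d\nu q .
$$
So $\lambda_i^2\xi_i^2=c_i^2>\nu q\ge\vartheta$. Since also $\lambda_i\xi_i^2\le q$, we obtain
$$
\lambda_i>\nu\qquad\text{and}\qquad\frac1{\lambda_i}\le\frac{|\xi_i|}{\sqrt\vartheta}. \tag{8}
$$

*How far it moves along $e$.* By Cauchy–Schwarz, (8), and $\gamma_i|\xi_i|\le\|s_t\|\le\sqrt{2D_t}$,
$$
(e^\top s_t)^2\le\Gamma_t\sum_{i\in\mathcal A_t}\frac{\gamma_i^2\xi_i^2}{\lambda_i}\le\frac{\Gamma_t}{\sqrt\vartheta}\sum_{i\in\mathcal A_t}\gamma_i^2|\xi_i|^3\le\sqrt{\frac2\vartheta}\;\Gamma_t\,D_t^{3/2}.
$$

*Summation.* Suppose $T_e\le T$ and all iterations before $T_e$ are regular. Hölder's inequality and (2) give
$$
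\Big(\frac\zeta2\Big)^4\le\Big(\sum_{t<T_e}|e^\top s_t|\Big)^4\le\frac2\vartheta\Big(\sum_{t<T_e}\Gamma_t^2\Big)\Big(\sum_tD_t\Big)^3\le\frac1{4\vartheta\omega^3}\sum_{t<T}\Gamma_t^2\mathbf 1_{\mathcal F_t}.
$$
The last sum is therefore at least $\nu\mu\omega^3\zeta^6/32$. By Lemma 12 and Markov's inequality, this has probability at most
$$
\frac{32\cdot3072\,T\,d^2\mu}{b^2\nu\,\omega^3\zeta^6}=\frac{294912\,T\,d^3\mu}{\omega^3\zeta^6(1-\tau)\,b\,\Lambda}.
$$

(b) Condition on the past, with $t<T_e$. With probability at least $1-\frac14-\exp(-2)-\frac1{10}>\frac12$, both (7) and $\operatorname{tr}H_t\le10\operatorname{tr}H$ hold. In that case
$$
\|P_tx_t\|^2\ge\frac{\tau\|g_t\|^2}{\|H_t\|^2}\ge\frac{\tau\Lambda\mu\zeta^2}{800\,b\,(\operatorname{tr}H)^2}.
$$
Now take expectations in $\sum_{t<T_e}\|P_tx_t\|^2\le1$. ∎

**Proof of Corollary 6.** The tails $\sum_{j>d}h_j$ decay faster than every power of $d$. So we may take $d=\kappa^{o(1)}$, and $\operatorname{tr}H=O(1)$.

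(a) Fix $\eta\in(0,1-\beta)$ and let $\Lambda=\kappa^{-\eta}$. The hypothesis of Theorem 5(a) holds for large $\kappa$. For each fixed $r$ we eventually have $p>r$, and then
$$
\pi(\Lambda)\le\Pr(h_{r+1}\chi_r^2<\Lambda)=O(\kappa^{-\eta r/2}).
$$
Taking $r\ge6/\eta$ gives $\pi(\Lambda)=O(\kappa^{-3})$. Hence $\Pr(T_e\le\kappa^{1+\beta-2\eta})\to0$, and $\eta$ is arbitrary.

(b) Take $\Lambda=h_2/100$, so that $\pi(\Lambda)\le1/4$. Combine Theorem 5(b), Markov's inequality and part (a).

(c) These baselines are standard, and we include the short arguments. For SGD,
$$
\mathbb EH_t^2=\Big(1+\frac1b\Big)H^2+\frac{\operatorname{tr}H}bH\preceq3(\operatorname{tr}H)H .
$$
So each step lowers $\|x\|^2$ in expectation by at least $x^\top Hx/(3\operatorname{tr}H)$. This gives $\mathbb ET_e\le12\operatorname{tr}H/(\mu\zeta^2)$.

For GN we argue as for the randomized range finder (Halko et al., 2011). Let $\tilde w$ be the component of $w$ orthogonal to the other columns among $X_1,\dots,X_d$, and let $u=\tilde w/\|\tilde w\|^2$. The vector $e-X^\top u$ is supported on the indices $j>d$ other than that of $e$. Those columns are independent of $u$. Since $\mathbb E\|u\|^2\le b/(\mu(b-d-2))$,
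$$
\mathbb E\|e-X^\top u\|^2\le\frac d{b-d-2}=o(\zeta^2).
$$
The GN iterate $x_1$ is the projection of $x_0$ on $\ker X$. So $|e^\top x_1|\le\|e-X^\top u\|$, and $T_e=1$ with probability tending to one.

Finally, let $\beta>1$ and $x_0=e$. Then $\mathbb E\|g_0-\mu e\|^2=(\mu^2+\mu\operatorname{tr}H)/b=o(\mu^2)$. Since $\|P_0g_0\|^2\ge\tau\|g_0\|^2$, we get $\|P_0e\|^2\ge\tau-o(1)$ in probability. Thus $0\le e^\top x_1=1-\|P_0e\|^2<1/2$ with probability tending to one. ∎

### A.5 Full selection

**Proof of Theorem 7.** Let $K=(\mu+L)/(2\sqrt{\mu L})$, the constant of the Kantorovich inequality. Then
$$
\tau_\star=\frac{K-1}{K+1},\qquad1-\tau_\star=\frac2{K+1},\qquad\frac{\sqrt\kappa}2\le K\le\kappa .
$$

(a) Condition on $x_t=x$, and normalize $\|x\|=1$. Put $f=Hx$ and $a=x^\top Hx\ge\mu$. From $(H_t-\mu I)(LI-H_t)\succeq0$ and the AM–GM inequality,
$$
\mathbb E\|H_tx\|^2\le(\mu+L)a-\mu L\le K^2a^2 .
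$$
Consider the shifted gradient $w=(H_t+KaI)x$. It satisfies
$$
\mathbb E\|w\|^2\le2K(K+1)a^2,\qquad\mathbb E\,f^\top w=\|f\|^2+Ka^2\ge2\sqrt K\,a\|f\| .
$$
The selection rule gives $\|(I-P_t)f\|\le\sqrt{1-\tau}\,\|f\|$. Since $P_t$ commutes with $H_t$, we have $\|P_tw\|\le(L+Ka)\|P_tx\|\le2\kappa a\|P_tx\|$. Therefore
$$
f^\top w\le\|f\|\Big(\sqrt{1-\tau}\,\|w\|+2\kappa a\|P_tx\|\Big).
$$
Take expectations and divide by $2a\|f\|$:
$$
\kappa\,\mathbb E\|P_tx\|\ge\sqrt K\Big(1-\sqrt{(1-\tau)(K+1)/2}\Big)=\sqrt K\,\varepsilon .
$$
By Jensen's inequality, $\mathbb E\|P_tx\|^2\ge K\varepsilon^2/\kappa^2\ge\varepsilon^2/(2\kappa^{3/2})$. This proves (a).

(b) Let $e_0,e_1,e_2$ be an orthonormal basis. Put
$$
a=\frac{2\mu L}{\mu+L},\qquad c=\frac{\mu+L}2=aK^2,\qquad U=a\sqrt{K^2-1}.
$$
Choose $\chi\in(0,\pi/2)$ with $\cos^2\chi=1/(K+1)$, and define
$$
u_\pm=\cos\chi\,e_1\pm\sin\chi\,e_2,\qquad v_\pm=\sin\chi\,e_1\mp\cos\chi\,e_2 .
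$$
The problem has two permanent residuals and two sampled ones, of which a batch contains one. The two batch Hessians are
$$
H_\pm=c\,(e_1e_1^\top+e_2e_2^\top)+\frac1a(ae_0+Uu_\pm)(ae_0+Uu_\pm)^\top .
$$
The vector $v_\pm$ is an eigenvector of $H_\pm$ with eigenvalue $c$. On $\operatorname{span}(e_0,u_\pm)$, the matrix has determinant $ac=\mu L$ and trace $c+aK^2=\mu+L$. So the spectrum is $\{\mu,c,L\}$.

The full gradient at $e_0$ is $ae_0+U\cos\chi\,e_1$, and $U^2\cos^2\chi=a^2(K-1)$. The fraction of its energy on $v_\pm$ is
$$
\frac{U^2\cos^2\chi\,\sin^2\chi}{a^2+U^2\cos^2\chi}=\frac{K-1}{K}\cdot\frac K{K+1}=\tau_\star .
$$
Since $\tau_\star\ge\tau>1/2$, the DAS is $\operatorname{span}(v_\pm)$. But $v_\pm^\top e_0=0$, so every step (1) vanishes at $e_0$.

Now let $\tau<\tau_\star$. By continuity and homogeneity, there is $r>0$ such that the DAS is $\operatorname{span}(v_\pm)$ throughout the cone
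$$
\{ze_0+y:\ z>0,\ y\perp e_0,\ \|y\|<rz\}.
$$
A step along $v_\pm$ leaves $z$ unchanged. An admissible step does not increase $\|x\|$, by (2), so it does not increase $\|y\|$. The iterates therefore stay in the cone, with $z$ constant, for every sequence of batches. ∎
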